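\documentclass[11pt,leqno,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\Prb}{\mathrm{P}}
\DeclareMathOperator{\Mean}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{thrm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}

\title{The number of states in Markov chain approximations of controlled dynamics with delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Markov chain discretisation of a scalar, uniformly elliptic control system with delay remembers $M$ past steps, so its state space is exponential in $M$. We consider bounded Lipschitz coefficients depending on finitely many point or distributed delays. If the delay enters only the drift, a controlled hidden Markov chain with $\exp(O(\ln^4M))$ states reproduces the law of the discretised trajectory on a fixed time interval. The error in total variation is below any prescribed power of $1/M$, for all feedback strategies at once. With delay in the diffusion coefficient, $\exp(M^{1/2+o(1)})$ states suffice and can be necessary. Examples show that $\exp(cM)$ states can be needed for a general Lipschitz drift, and also for a nearly optimal controller.
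\end{abstract}

\section{Introduction}

Replacing a control problem in continuous time by a controlled Markov chain is of computational use only as long as the states of the chain can be enumerated. For a scalar equation without delay this is no obstacle: a time step of order $1/M$ calls for about $\sqrt M$ lattice points in a bounded interval, see \citet{KD}. \citet{FR} carried the method over to stochastic delay differential equations (SDDEs) and proved that the minimal costs converge. When the delay interval is divided into $M$ steps, their chain remembers its last $M$ increments, which makes for roughly $3^M$ states. We ask how many states are really needed.

Reducing the memory is a central concern of \citet{Ku}, where the past is recorded on coarser grids. \citet{FN} give error bounds for time discretisations. Finite-dimensional approximations of the past are constructed by \citet{FT} for distributed delays, and by \citet{BR} through balanced truncation. These methods keep a summary of the past from which its effect on the dynamics can be approximately recomputed. For a point delay this is expensive, since describing a Brownian path to accuracy $\eps$ takes of the order of $\eps^{-2}$ bits.

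It turns out that the law of the controlled process can be reproduced without the means to recompute its coefficients. Fix a finite time horizon. Let $N_M(\eps)$ be the least number of states of a controlled Markov chain whose output, under every strategy based on the past output, is within $\eps$ in total variation of the chain of Fischer and Rei\ss. For bounded Lipschitz coefficients, uniformly elliptic noise and $\eps=M^{-p}$ with fixed $p\ge4$, we find three regimes.
\begin{enumerate}
\item If the drift depends on finitely many point or distributed delays and the diffusion coefficient has no delay, then $\ln N_M(\eps)\le C\ln^4M$.
\item If both coefficients depend on finitely many such delays, then $\ln N_M(\eps)\le C\sqrt M\ln^4M$. One point delay in the diffusion coefficient can force $\ln N_M(1/4)\ge c\sqrt M$.
\item If the drift is only assumed Lipschitz for the supremum norm, then $\ln N_M(\eps)\ge cM$ can occur, even with additive noise.
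\end{enumerate}
The second class contains the model coefficients of \citet[Eq.~(2)]{FR}. The gap between drift and diffusion does not come from the particular scheme. An uncontrolled equation of the first kind with $\frac12$-H\"older initial segment has Markov chain approximations of pathwise accuracy $\eps$ with $\exp(C\ln^4(1/\eps))$ states. For certain equations of the second kind, every such approximation has at least $\exp(c\eps^{-2/3})$ states.

The state of our chain is randomised and hidden from the controller. In the first regime it yields deterministic algorithms of quasi-polynomial cost for evaluating controllers of small memory, and for the value under unconstrained control with quadratic cost. It does not yield a small dynamic programming equation for the general control problem. Indeed, we give an example in which the dynamics need polylogarithmic memory, while every $M^{-1/2}$-optimal controller needs memory of order $M$. Our bounds are asymptotic, and we do not know whether polynomially many states suffice in the first regime.

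Generating a process can take less memory than predicting it, see \citet{LA}, \citet{Ru} and \citet{FM}. The corresponding quantity for two random variables is the common information of \citet{Wy}. Small mutual information between past and future does not in itself give comparably small memory, as discussed by \citet{Sh}. Our construction borrows three devices: randomised telescoping sums \citep{RG}, sampling positions drawn before the data arrive \citep{AMS}, and unbiased estimation of an exponential by products of independent estimates \citep{Be}. Passing from unbiased estimates to samples is also the theme of the Bernoulli factory of \citet{KO}. The new step is to arrange these devices into a positive martingale with few states. Its Doob transform is then a Markov chain that responds correctly to actions it does not know in advance.

Section~\ref{SectProblem} describes the dynamics and the notion of realisation. The small chains are constructed in Section~\ref{SectUpper}, and the lower bounds are proved in Section~\ref{SectLower}. Section~\ref{SectCosts} deals with costs and controllers, and Section~\ref{SectCont} with arbitrary approximations of the equation in continuous time.

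\section{The control problem and its discretisation}\label{SectProblem}

Fix a delay length $r>0$, a horizon $T>0$ and a compact metric space $\Gamma$ of actions. Let $D_0$ be the space of real c\`adl\`ag functions on $[-r,0]$ with the supremum norm, and write $X_t(s):=X(t+s)$, $s\in[-r,0]$. The state equation is
\begin{equation}\label{EqSDDE}
dX(t)=b(X_t,u(t))\,dt+\sigma(X_t)\,dW(t),\qquad X_0=\varphi\in D_0,
\end{equation}
with a scalar Wiener process $W$ and a $\Gamma$-valued control $u$. The first of the following assumptions is always in force. The other two are used only where stated.
\begin{enumerate}
\item[(A1)] Boundedness and ellipticity: for some $K\in\mathbb N$ we have $|b|\le K$ and $0<\inf\sigma\le\sup\sigma<K$.
\item[(A2)] Finitely many delays: there is a finite $\mathbb R^m$-valued Borel measure $\mu$ on $[-r,0]$ such that
\[
b(\psi,\gamma)=f_b\Bigl(\psi(0),\int\psi\,d\mu,\gamma\Bigr),\qquad
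\sigma(\psi)=f_\sigma\Bigl(\psi(0),\int\psi\,d\mu\Bigr).
\]
The functions $f_b,f_\sigma$ are continuous, obey the bounds in (A1), and are Lipschitz in their first two arguments, uniformly in $\gamma$.
\item[(A3)] No delay in the noise: $f_\sigma$ depends only on its first argument.
\end{enumerate}
The components of $\mu$ may be point masses, integrable weights or any other finite signed measures. Conditions (A1) and (A2) imply the standing hypotheses of \citet{FR}.

Let $h:=r/M$, $\bar n:=\lfloor T/h\rfloor$ and $E:=\{-1,0,1\}$. For $-M\le n\le0$, let $\xi(n)$ be a point of $\sqrt h\,\mathbb Z$ nearest to $\varphi(nh)$. The chain of degree $M$ moves by
\[
\xi(n+1)=\xi(n)+K\sqrt h\,e_n .
\]
We call $e_n\in E$ the $n$th \emph{letter}, and put $\bar\xi(t):=\xi(\lfloor t/h\rfloor)$. Given the past and the action $\gamma_n$, the letters $\pm1$ and $0$ have probabilities
\begin{equation}\label{EqChain}
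\frac{\sigma^2(\bar\xi_{nh})}{2K^2}\pm\frac{\sqrt h}{2K}\,b(\bar\xi_{nh},\gamma_n)
\qquad\text{and}\qquad 1-\frac{\sigma^2(\bar\xi_{nh})}{K^2}.
\end{equation}
This is the explicit scheme of \citet[Section~4]{FR}, with the square on $\sigma$ that local consistency requires.

Throughout, $M\ge M_0$ is large, so that all three probabilities are at least some $p_0>0$. The constants $M_0,p_0,c,C$ may depend on the data of the problem, but not on $M$, $\eps$ or the strategy.

A \emph{strategy} $\pi$ prescribes actions $\gamma_n=\pi_n(e_0,\dots,e_{n-1})$. No regularity is required. Let $P^\pi$ be the resulting law of $(e_0,\dots,e_{\bar n-1})$, and write $\|P-Q\|:=\sup_A|P(A)-Q(A)|$.

\begin{defn}
A \emph{realisation} consists of a finite set $S$, an initial distribution on $S$, and probabilities $Q_n(e,z'\,|\,z,\gamma)$ of emitting the letter $e$ and moving to $z'\in S$ at time $n$, given the state $z$ and the action $\gamma$. Let $Q^\pi$ be the law of the emitted letters when $\pi$ is applied to them. The \emph{error} of the realisation is $\sup_\pi\|P^\pi-Q^\pi\|$. For $0<\eps<1$, the least size of $S$ for which the error can be at most $\eps$ is denoted by $N_M(\eps)$.
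\end{defn}

The error bound extends by mixing to randomised strategies, and it covers the joint law of trajectory and actions. Adjoining time and position to the state costs a factor $O(M^2)$. It produces a time-homogeneous controlled Markov chain with the position as one coordinate. Storing all letters shows that $\ln N_M(\eps)\le CM$.

To define costs, let $I$ be a compact interval with non-empty interior, let $\beta\ge0$, and let $k_0$ and $g$ be bounded, continuous and non-negative. With $n_I:=\min\{n\ge0:\xi(n)\notin I\}\wedge\bar n$, set
\begin{equation}\label{EqCost}
F^M:=\sum_{n<n_I}h\,e^{-\beta nh}k_0(\xi(n),\gamma_n)+g(\xi(n_I)),\qquad J^M(\pi):=\Mean_{P^\pi}F^M .
\end{equation}
Let $V^M:=\inf_\pi J^M(\pi)$. In continuous time the cost is
\[
F:=\int_0^{\tau}e^{-\beta t}k_0(X(t),u(t))\,dt+g(X(\tau)),
\]
where $\tau$ is the minimum of $T$ and the exit time from the interior of $I$. Let $V$ be the infimum of $\Mean F$ over admissible controls in the weak formulation. Under (A1) and (A2), and for continuous $\varphi$, Theorem~2 of \citet{FR} states that $V^M\to V$.

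\section{Existence of small realisations}\label{SectUpper}

The idea is easiest to see for a drift $f(X(t-r))$. Over a dyadic interval of length $\delta$, the delayed value changes by about $\sqrt\delta$. Suppose we store just one such change, chosen at random, and amplify it by $1/\delta$ to remove the bias. The resulting drift has size $\delta^{-1/2}$ for a time $\delta$. Its squared integral is therefore of order one at every scale, and there are only logarithmically many scales. Several independent samples of this kind will allow us to estimate the whole likelihood ratio of the chain.

Assume (A1) and (A2). Fix $\eps\in(0,1)$ and put $\lambda:=\ln(M/\eps)$; we may suppose $\lambda\ge2$. With $w(i):=\mu([-ih,0]\cap[-r,0])$, define
\[
y(n):=\int\bigl(\bar\xi((nh+s)\vee0)-\xi(0)\bigr)\,\mu(ds)=K\sqrt h\sum_{i<n}w(n-1-i)\,e_i .
\]
The difference $\int\bar\xi_{nh}\,d\mu-y(n)$ is determined by $n$ and $\varphi$. Hence the probabilities \eqref{EqChain} have the form $p_n(e\,|\,\xi(n),y(n),\gamma_n)$, where
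\begin{equation}\label{EqKappa}
p_n\ge p_0,\qquad |p_n(e\,|\,x,y,\gamma)-p_n(e\,|\,x,y',\gamma)|\le\kappa|y-y'|\quad\text{for all }y,y'\in\mathbb R^m .
\end{equation}
In general we can take $\kappa=C$, and under (A3) we can take $\kappa=C\sqrt h$. In either case we arrange that $\kappa\ge\sqrt h$.

A single value of $y$ is cheap to obtain if its time is known beforehand. Round $w(i)$ to a nearest point $\hat w(i)$ of $\eps M^{-3}\mathbb Z^m$, and define $\hat y$ like $y$ with these weights. Then
\begin{equation}\label{EqRound}
|\hat y(n)-y(n)|\le C\eps M^{-5/2},\qquad n\le\bar n .
\end{equation}
The \emph{accumulator for $t$} holds at time $n$ the sum $K\sqrt h\sum_{i<n\wedge t}\hat w(t-1-i)e_i$. It is updated from the current letter, takes at most $e^{C\lambda}$ values, and equals $\hat y(t)$ from time $t$ on.

Choose the parameters
\[
v:=\frac1{300\lambda},\quad J:=\lceil2\lambda\rceil,\quad H:=C_0\sqrt\lambda,\quad
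B_*:=\min\Bigl\{M,\frac{p_0\sqrt v}{\lambda\kappa H\sqrt h}\Bigr\},
\]
where $C_0$ is fixed in Lemma~\ref{LemmaTilde}. Since $\kappa\ge\sqrt h$,
\begin{equation}\label{EqBlocks}
1+\bar n/B_*\le C\kappa\sqrt M\,\lambda^2 .
\end{equation}
Suppose for now that $B_*\ge2$, and let $B=2^D$ be the largest power of two not exceeding $B_*$. Then $1\le D\le2\lambda$. Divide time into \emph{blocks} $\{n_0,\dots,n_1-1\}$, where $n_0$ is a multiple of $B$ and $n_1=(n_0+B)\wedge\bar n$.

Consider one block. For an integer $t$ with $n_0<t<n_0+B$, let $\ell(t)$ be the largest power of two dividing $t$, and put
\[
t^-:=t-\ell(t),\qquad I_t:=\{t,\dots,t+\ell(t)-1\},\qquad \nu(t):=\frac{2\ell(t)}{DB}.
\]
For $0\le i<D$, exactly $B/2^{i+1}$ of these $t$ have $\ell(t)=2^i$. Thus $\nu$ is a probability distribution. The binary expansion of $n$ shows that
\begin{equation}\label{EqTree}
\{t:n\in I_t\}\ \text{ consists of the terms of } n,\,n^-,\,(n^-)^-,\dots\text{ that precede }n_0 .
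\end{equation}

For $n$ in the block, abbreviate $p_n^t(e):=p_n(e\,|\,\xi(n),\hat y(t),\gamma_n)$ and $q_n:=p_n^{n_0}$. If $n\in I_t$ and $|\hat y(t)-\hat y(t^-)|\le H\sqrt{\ell(t)h}$, set
\[
d_n^t(e):=\frac{p_n^t(e)-p_n^{t^-}(e)}{\nu(t)\,q_n(e)} .
\]
Otherwise set $d_n^t:=0$. Finally, let $d_n:=\sum_t\nu(t)d_n^t$. All these functions of $e$ are determined by $e_0,\dots,e_{n-1}$ and $\gamma_n$. By \eqref{EqKappa} and the choice of $B$,
\begin{equation}\label{EqEnergy}
\sum_eq_n(e)d_n^t(e)=0,\qquad |d_n^t|\le a_n^t:=\ind_{\{n\in I_t\}}\sqrt{v/\ell(t)},\qquad \sum_n(a_n^t)^2\le v .
\end{equation}
By Jensen's inequality, the same three properties hold for $d_n$ with the bounds $a_n:=\sum_t\nu(t)a_n^t$. In particular, $q_n(1+d_n)$ is a probability distribution on $E$. Let $\tilde P^\pi$ be the law of the letters when these distributions are used in all blocks.

\begin{lemma}\label{LemmaTilde}
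If $C_0$ is large enough, then $\|P^\pi-\tilde P^\pi\|\le\eps/2$ for every strategy $\pi$.
\end{lemma}

\begin{proof}
Under $P^\pi$, the increments of $\xi$ are bounded by $K\sqrt h$ and their conditional means by $Kh$. Apply Azuma's inequality and a union bound over pairs of times. With probability at least $1-\eps/4$, we obtain $|\xi(t)-\xi(t')|\le C\sqrt{\lambda(t-t')h}$ for all $0\le t'<t\le\bar n$. Integration against $\mu$ and \eqref{EqRound} then give
\begin{equation}\label{EqModulus}
|\hat y(t)-\hat y(t')|\le H\sqrt{(t-t')h},\qquad0\le t'<t\le\bar n,
\end{equation}
for a suitable $C_0$.

As long as \eqref{EqModulus} holds up to the current time $n$, the sum defining $q_nd_n$ telescopes by \eqref{EqTree}, so that $q_n(1+d_n)=p_n^n$. By \eqref{EqKappa} and \eqref{EqRound}, this differs from the true distribution of $e_n$ by at most $C\eps M^{-5/2}$. Coupling the two processes step by step gives $\|P^\pi-\tilde P^\pi\|\le\eps/4+C\bar n\eps M^{-5/2}\le\eps/2$.
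\end{proof}

Fix a strategy, a block, and the letters preceding the block. In the following \emph{reference experiment}, the letters $\mathbf e=(e_{n_0},\dots,e_{n_1-1})$ are drawn successively from the distributions $q_n$. The conditional law of $\mathbf e$ under $\tilde P^\pi$ has density $G_{n_1}$ with respect to this experiment, where
\[
G_n:=\prod_{n_0\le i<n}(1+d_i(e_i)).
\]

Independently of the letters, draw independent \emph{marks} $t_1,\dots,t_J$ with law $\nu$. Let $\rho:=1/\lceil\sqrt{B/v}\,\rceil$, so that $B\rho^2\le v$. Denote by $[x]$ a random rounding of $x$ to one of its two neighbours in $\rho\mathbb Z$, with mean $x$. Each rounding uses a fresh independent uniform variable. Define \emph{registers} $L^1,\dots,L^J$ by
\begin{equation}\label{EqRegisters}
L^j_{n_0}:=1,\qquad L^j_{n+1}:=\bigl[L^j_n+d_n^{t_j}(e_n)\,L^{j+1}_n\bigr],\qquad L^{J+1}\equiv1 .
\end{equation}
Let $\theta$ be the first time at which some register is outside $[\frac12,\frac32]$, or $n_1$ if there is no such time.

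\begin{lemma}\label{LemmaRegisters}
Up to and including time $\theta$, all registers lie in $[\frac14,\frac74]$. Moreover, $\Mean L^1_\theta=1$ and
\[
\Mean\bigl|\Mean(L^1_\theta\,|\,\mathbf e)-G_{n_1}\bigr|\le e^{-2\lambda}.
\]
\end{lemma}

\begin{proof}
We first estimate the effect of stopping. Condition on the marks. Each $L^j$ is a martingale by \eqref{EqEnergy}, whence $\Mean L^1_\theta=1$. For $n<\theta$ we have
\[
|L^j_{n+1}-L^j_n|\le\tfrac32a_n^{t_j}+\rho\le\tfrac52\sqrt v\le\tfrac14,
\]
which proves the first assertion. The squares of the bounds $\frac32a_n^{t_j}+\rho$ sum to at most $\frac{25}4v$. Azuma's inequality for the stopped registers therefore gives
\[
\Prb(\theta<n_1)\le2J\exp\bigl(-1/(50v)\bigr)=2Je^{-6\lambda}.
\]
The numbers $m_j:=\max_n\Mean(L^j_n)^2$ satisfy $m_j\le1+vm_{j+1}+B\rho^2$ and $m_{J+1}=1$, so $m_j\le2$ for all $j$. It follows that $\Mean(L^1_{n_1}-L^1_\theta)^2\le1$. By the Cauchy--Schwarz inequality,
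\begin{equation}\label{EqStop}
\Mean|L^1_{n_1}-L^1_\theta|\le\sqrt{2J}\,e^{-3\lambda}.
\end{equation}
This bound remains true after averaging over the marks.

Now condition on the letters instead, and put $G^j_n:=\Mean(L^j_n\,|\,\mathbf e)$. Given $\mathbf e$, the register $L^{j+1}$ depends only on $t_{j+1},\dots,t_J$ and on rounding variables. It is thus independent of $t_j$, and \eqref{EqRegisters} yields
\[
G^j_{n+1}=G^j_n+d_n(e_n)\,G^{j+1}_n .
\]
In particular, $G^j$ is adapted to the letters. Since $G_{n+1}=G_n+d_n(e_n)G_n$, the difference $G-G^j$ is a martingale starting at zero, with increments $d_n(e_n)(G_n-G_n^{j+1})$. For $\Delta_j:=\max_n\Mean(G_n-G^j_n)^2$ we obtain
\[
\Delta_j\le v\,\Delta_{j+1},\qquad\Delta_{J+1}\le\prod_n(1+a_n^2)-1\le1 .
\]
Hence $\Mean|G_{n_1}-G^1_{n_1}|\le v^{J/2}\le e^{-3\lambda}$. Together with \eqref{EqStop} and $1+\sqrt{2J}\le e^\lambda$, this proves the lemma.
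\end{proof}

The stopped register $L^1$ is a positive martingale whatever actions are chosen. It can therefore be used to tilt the reference experiment one step at a time.

\begin{prop}\label{PropRealisation}
Assume \textup{(A1)} and \textup{(A2)}, and let $\kappa$ be as in \eqref{EqKappa}. Then $\ln N_M(\eps)\le C\kappa\sqrt M\,\lambda^4$.
\end{prop}

\begin{proof}
If $B_*<2$, storing all letters suffices, by \eqref{EqBlocks}. Otherwise let the state consist of
\begin{itemize}
\item the current position;
\item for every block, $J$ marks $t_j$ and the accumulators for $n_0$, all $t_j$ and all $t_j^-$;
\item a vector $L=(L^1,\dots,L^J)$ with entries in $\rho\mathbb Z\cap[\frac14,\frac74]$.
\end{itemize}
All marks are drawn independently at time zero and never change. The entries of $L$ are reset to one at the start of each block. By \eqref{EqBlocks}, the state has at most $C\kappa\sqrt M\lambda^2J$ coordinates, each with at most $e^{C\lambda}$ values. This gives the asserted size.

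At time $n$, the state and the action determine $q_n$. They also determine the functions $d_n^{t_j}$ of the current block, because these vanish unless $t_j\le n$. If all entries of $L$ lie in $[\frac12,\frac32]$, let $R_e(L,L')$ be the probability that the update \eqref{EqRegisters} with letter $e$ leads to $L'$. Otherwise let $R_e(L,L'):=\ind_{\{L'=L\}}$. The realisation chooses the pair $(e,L')$ with probability
\begin{equation}\label{EqDoob}
q_n(e)\,R_e(L,L')\,\frac{(L')^1}{L^1}.
\end{equation}
It emits $e$, and updates the position and the accumulators. By the increment bound in the proof of Lemma~\ref{LemmaRegisters}, the entries of $L'$ lie in $[\frac14,\frac74]$. The numbers \eqref{EqDoob} are thus non-negative. They sum to one by \eqref{EqEnergy} and because rounding is unbiased. No strategy enters this definition.

Now fix $\pi$. Along a block, the quotients in \eqref{EqDoob} multiply to $L^1_\theta$. Sum over the paths of the registers and average over the marks, which are independent for different blocks. This gives
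\[
Q^\pi(e_0,\dots,e_{\bar n-1})=\prod_{\text{blocks}}\Bigl(\Mean(L^1_\theta\,|\,\mathbf e)\prod_{n_0\le n<n_1}q_n(e_n)\Bigr).
\]
Each expectation refers to the reference experiment of its block, given the preceding letters. Each factor involves no later letters and sums to one over the letters of its block. It is therefore the conditional law of that block under $Q^\pi$.

The corresponding conditional law under $\tilde P^\pi$ has $G_{n_1}$ in place of $\Mean(L^1_\theta\,|\,\mathbf e)$. By Lemma~\ref{LemmaRegisters}, the two are within $e^{-2\lambda}$ of each other for every preceding history. Coupling block by block, we find $\|Q^\pi-\tilde P^\pi\|\le\bar n\eps^2M^{-2}\le\eps/2$. Lemma~\ref{LemmaTilde} completes the proof.
\end{proof}

Inserting the two values of $\kappa$ gives the main result.

\begin{thrm}\label{ThUpper}
Assume \textup{(A1)} and \textup{(A2)}. There are constants $C$ and $M_0$ such that, for all $M\ge M_0$, $\eps\in(0,1)$ and $\varphi\in D_0$,
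\[
\ln N_M(\eps)\le C\sqrt M\,\ln^4(M/\eps).
\]
If \textup{(A3)} holds as well, then
\[
\ln N_M(\eps)\le C\ln^4(M/\eps).
\]
\end{thrm}

The proof uses only \eqref{EqKappa} and the bounds on the jumps and the drift. It is unchanged if $f_\sigma$ also depends on the action, with bounds uniform in $\gamma$.

\section{Lower bounds}\label{SectLower}

We show that neither (A2) nor (A3) can be dropped from the second bound of Theorem~\ref{ThUpper}, and that the factor $\sqrt M$ in the first bound is needed. The basic observation is that the past and the future of a Markov chain are conditionally independent given its present state.

\begin{lemma}\label{LemmaCut}
Let $U$ be uniformly distributed on $\{-1,1\}^k$. Let $A$ and $A'$ be random elements of the same set which are conditionally independent given a random variable $Z$ with $N$ values. Suppose that, with probability at least $2/3$, both $A$ and $A'$ differ from $U$ in at most $k/10$ coordinates. Then $N\ge\frac13e^{2k/25}$.
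\end{lemma}

\begin{proof}
With probability at least $2/3$, the Hamming distance between $A$ and $A'$ is at most $k/5$. By conditional independence, we can choose for each value $z$ a vector $a(z)$ so that this remains true with $a(Z)$ in place of $A'$. With probability at least $1/3$, the vector $U$ is then within distance $3k/10$ of one of the $N$ vectors $a(z)$. For a fixed vector, Hoeffding's inequality bounds this probability by $e^{-2k/25}$.
\end{proof}

\begin{thrm}\label{ThLower}
Let $\varphi=0$ and $T\ge2r$, and let $\Gamma$ be a single point.
\begin{enumerate}
\item[\textup{(i)}] Let $b=0$ and $\sigma(\psi)=f(\psi(-r))$ satisfy \textup{(A1)}, where $f$ has a bounded, continuous and strictly positive derivative. Then $\ln N_M(1/4)\ge c\sqrt M$ for all large $M$.
\item[\textup{(ii)}] Let $\sigma=1$ and $K=2$. There is a drift $b$, bounded by one and Lipschitz for the supremum norm, such that $N_M(M^{-4})\ge1.1^M$ for all large $M$.
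\end{enumerate}
\end{thrm}

\begin{proof}
(i) The first $M$ steps form a symmetric random walk. Given these steps, the events $\{e_{M+n}\ne0\}$, $0\le n<M$, are independent with probabilities $f^2(\xi(n))/K^2$. We recover of the order of $\sqrt M$ signs of the past from their frequencies.

Put $\eta:=10^{-3}$, $\ell:=\lceil C_1\sqrt M\,\rceil$ and $k:=\lfloor M/\ell\rfloor$, with $C_1\ge1$ to be chosen. For $1\le i\le k$, let $U_i$ be the sign of $\xi(i\ell)-\xi((i-1)\ell)$, ties being broken by independent fair coins. Then $U$ is uniform. The \emph{early} and \emph{late windows} consist of the first and the last $\ell':=\lfloor\omega\ell\rfloor$ indices of $\{(i-1)\ell,\dots,i\ell-1\}$.

Choose $R$ large, then $\alpha>0$ small, then $\omega\in(0,\frac12)$ small. By Kolmogorov's inequality and the central limit theorem, this can be done independently of $C_1$ so that, for large $M$, each of the following has probability at least $1-\eta$:
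\begin{enumerate}
\item[(a)] $|\xi(n)|\le R$ for all $n\le M$;
\item[(b)] $|\xi(i\ell)-\xi((i-1)\ell)|>3\alpha\sqrt{\ell h}$;
\item[(c)] $\xi$ stays within $\alpha\sqrt{\ell h}$ of $\xi((i-1)\ell)$ on the early window, and of $\xi(i\ell)$ on the late window.
\end{enumerate}
Let $c_R>0$ be the minimum of $(f^2)'$ on $[-R,R]$. On (a)--(c), for $n$ in the late and $n'$ in the early window,
\begin{equation}\label{EqGap}
U_i\bigl(f^2(\xi(n))-f^2(\xi(n'))\bigr)\ge c_R\,\alpha\sqrt{\ell h}.
\end{equation}

Let $Y_i$ be the number of $n$ in the late window with $e_{M+n}\ne0$, minus the corresponding number for the early window. Given a past satisfying (a)--(c), the variable $U_iY_i$ has mean at least $\ell'c_R\alpha\sqrt{\ell h}/K^2$ and variance at most $\ell'/2$. Chebyshev's inequality bounds the conditional probability of $U_iY_i\le0$ by $C/(\ell'\ell h)$. This is at most $\eta$ once $C_1$ is large.

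Let $A_i$ be the sign of the increment in (b) and $A_i'$ the sign of $Y_i$, with zero counted as positive. Both equal $U_i$ except with probability $4\eta$. By Markov's inequality, with probability at least $1-40\eta$, both $A$ and $A'$ differ from $U$ in at most $k/10$ places.

Take a realisation with error at most $1/4$. Couple it with the chain so that all letters agree with probability at least $3/4$, and compute $A,A'$ from the letters of the realisation. These vectors are conditionally independent given its state at time $M$. As $3/4-40\eta>2/3$, Lemma~\ref{LemmaCut} applies and proves (i).

(ii) We choose the drift at random and count realisations. For $M\ge1$ and $\mathbf e\in E^M$, let $x_{\mathbf e}(i):=2\sqrt h\,(e_0+\dots+e_{i-1})$, where $h=r/M$. With independent fair signs $s_{M,\mathbf e}$, define
\[
b_M(\psi):=\sum_{\mathbf e\in E^M}s_{M,\mathbf e}\Bigl(\sqrt h-\max_{0\le i\le M}|\psi(ih-r)-x_{\mathbf e}(i)|\Bigr)^+,\qquad
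b:=\frac1{2\sqrt r}\sum_{M\ge1}\frac{b_M}{M^2}.
\]
Distinct paths $x_{\mathbf e}$ are at distance at least $2\sqrt h$. Hence $b_M$ is $1$-Lipschitz and bounded by $\sqrt h$. Consequently $b$ is Lipschitz and bounded by one.

Fix a large $M$ and condition on the signs of all other levels. Let $P$ be the law of the chain of degree $M$, and $P'$ the law obtained by omitting the $M$th term of $b$. Their transition probabilities differ by $O(M^{-3})$. For $\mathbf e\in E^M$ we have
\[
P(\mathbf e)\ge\tfrac12P'(\mathbf e),\qquad P'(\mathbf e)\le(3/4)^M,\qquad P(1\,|\,\mathbf e)=P'(1\,|\,\mathbf e)+\delta s_{M,\mathbf e},
\]
where $\delta=\sqrt r\,M^{-3}/8$ and the conditional probabilities refer to the letter $e_M$.

Suppose that a realisation with at most $1.1^M$ states has error at most $M^{-4}$. Round its initial distribution and its first $M+1$ kernels to probability vectors with entries in $2^{-M}\mathbb Z$. The resulting law $Q$ of the first $M+1$ letters is within $2M^{-4}$ of their law under $P$. Moreover, $Q$ belongs to a fixed list of at most $\exp(CM^2\,1.21^M)$ laws. Since $\sum_{\mathbf e}P(\mathbf e)|P(1\,|\,\mathbf e)-Q(1\,|\,\mathbf e)|$ is at most four times the total variation distance, we get
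\begin{equation}\label{EqCount}
\sum_{\mathbf e}P'(\mathbf e)\,\bigl|P'(1\,|\,\mathbf e)+\delta s_{M,\mathbf e}-Q(1\,|\,\mathbf e)\bigr|\le16M^{-4}.
\end{equation}

Fix $Q$ in the list. For each $\mathbf e$, select a value of the sign for which the modulus in \eqref{EqCount} is at least $\delta$. The $P'$-mass of those $\mathbf e$ whose sign takes the selected value has mean $1/2$, whereas \eqref{EqCount} forces it below $1/4$. By Hoeffding's inequality, this has probability at most $\exp(-(4/3)^M/8)$. After a union bound over the list, the probabilities are still summable in $M$. By the Borel--Cantelli lemma, almost every choice of signs has the required property.
\end{proof}

The drift in (ii) is a uniform limit of Lipschitz functions of finitely many point values, and it satisfies all hypotheses of \citet{FR}. In that generality, the exponential size of their state space cannot be avoided at this accuracy.

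\section{Costs and controllers}\label{SectCosts}

A \emph{controller with $N'$ states} has an internal state in a set of size $N'$. Its action is a function of time and of this state. After each step, it updates its state according to a transition kernel depending on time and on the letter observed. Such a controller is a randomised strategy.

\begin{thrm}\label{ThCosts}
Assume \textup{(A1)--(A3)} and fix $p>0$. There are realisations with at most $\exp(C\ln^4M)$ states such that the costs $\tilde J^M(\pi):=\Mean_{Q^\pi}F^M$ satisfy
\[
\sup_\pi|\tilde J^M(\pi)-J^M(\pi)|\le CM^{-p}.
\]
For continuous $\varphi$, we have $\inf_\pi\tilde J^M(\pi)\to V$. The cost $J^M$ of a given controller with $N'$ states can be computed deterministically, up to $CM^{-p}$, with $(N')^2\exp(C\ln^4M)$ arithmetic operations and evaluations of the data.
\end{thrm}

\begin{proof}
Apply Theorem~\ref{ThUpper} with $\eps=M^{-p}$. The first assertion holds because $F^M$ is bounded uniformly in $M$. The second follows from $V^M\to V$. The states of the realisation and of the controller together form a Markov chain, whose transitions are explicit by \eqref{EqDoob}. The expectation of \eqref{EqCost} is computed by backward recursion on this chain.
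\end{proof}

The same recursion solves the problem with quadratic control cost. Suppose that $\Gamma$ is a single point and $\varphi$ is continuous. Add a term $\sigma(X_t)a(t)\,dt$ to \eqref{EqSDDE}, with an unconstrained real control $a$, and add $\frac12\int_0^Ta(t)^2dt$ to the cost $F$. By the variational formula of \citet{BD}, the minimal expected cost is $-\ln\Mean e^{-F}$, taken for $a=0$. This is the limit of $-\ln\Mean e^{-F^M}$, since chain and exit time converge jointly in law \citep[Propositions~2 and~3]{FR}. Under (A1)--(A3), the discrete value is thus obtained up to $CM^{-p}$ with $\exp(C\ln^4M)$ operations.

For general costs, the infimum in Theorem~\ref{ThCosts} is a problem with partial observation, because the strategy sees neither the marks nor the registers. The next example shows that a controller may need far more memory than the system it controls.

\begin{prop}\label{PropController}
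There is a problem satisfying \textup{(A1)--(A3)}, with one point delay, for which the following holds. For all small $\eps>0$ and large $M$, every controller of cost at most $V^M+\eps$ has at least $\exp(c\min\{M,\eps^{-2}\})$ states.
\end{prop}

\begin{proof}
Let $\sigma=1$, $K=2$, $\varphi=0$, $T=2r$ and $\Gamma=I=[-R,R]$. Take
\[
b(\psi,\gamma)=|\gamma-\psi(-r)|\wedge1,\qquad k_0=0,\qquad g(x)=x+R+1\ \text{ for }|x|\le R+1 .
\]
Choose $R$ so large that the chain leaves $I$ with probability at most $1/4$ under every strategy. By optional stopping,
\[
J^M=g(0)+\Mean\sum_{n<n_I}h\,b(\bar\xi_{nh},\gamma_n).
\]
The choice $\gamma_n=\xi(n-M)$ shows that $V^M=g(0)$. For an $\eps$-optimal controller with $N'$ states, the event
\[
\mathcal A:=\Bigl\{h\sum_{n<M}\bigl(|\gamma_{M+n}-\xi(n)|\wedge1\bigr)\le4\eps\Bigr\}
\]
therefore has probability at least $1/2$ for the unstopped chain.

Let $\Prb_0$ be the law with the same controller and zero drift. The true law has a density with respect to $\Prb_0$ whose second moment is at most $(1+h)^{2M}\le e^{2r}$. Hence $\Prb_0(\mathcal A)\ge e^{-2r}/4$. Under $\Prb_0$, the actions from time $M$ on are functions of the controller's state at time $M$ and of randomness independent of the past. Thus $\Prb_0(\mathcal A)\le N'\chi$, where $\chi$ is the supremum of the probability of $\mathcal A$ over deterministic action sequences.

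It remains to bound $\chi$. Put $\delta:=32\eps/r$, $\ell:=\lceil C_2(1+\delta^2/h)\rceil$ and $k:=\lfloor M/\ell\rfloor-1$. The point probabilities of the walk after $\ell$ steps are $O(\ell^{-1/2})$. For $C_2$ large, an increment over $\ell$ steps therefore falls into any given interval of length $2\delta$ with probability at most $1/16$. For small $\eps$ and large $M$, we have $\delta\le1$, $k\ell\ge M/2$ and $k\ge c\min\{M,\eps^{-2}\}$.

Call $n<M$ a \emph{hit} if $|\gamma_{M+n}-\xi(n)|\le\delta$. On $\mathcal A$, all but at most $M/8\le k\ell/4$ indices are hits. Hence at least half of the $\ell$ progressions $\{j+i\ell:1\le i\le k\}$, $0\le j<\ell$, contain at least $k/2$ hits. For one progression, this has probability at most $2^k16^{-k/2}=2^{-k}$. Markov's inequality gives $\chi\le2^{1-k}$, and so $N'\ge2^{k-3}e^{-2r}$.
\end{proof}

This also shows that the hidden randomisation in Theorem~\ref{ThUpper} is essential. Suppose a realisation with error $M^{-1/2}$ has a fixed initial state, and its next state is determined by its current state, the action and the letter. Adjoin the position and an exit indicator. Dynamic programming then produces a $CM^{-1/2}$-optimal controller on these states. In the example above, such a realisation must have at least $e^{cM}$ states.

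\section{Approximation of the original dynamics}\label{SectCont}

We finally leave the particular scheme \eqref{EqChain}. Let $\Gamma$ be a single point, and let $X$ solve \eqref{EqSDDE}. A \emph{Markov chain approximation with $N$ states} is a process of the form
\[
X'(t)=x_n(Z_n),\qquad n\delta\le t<(n+1)\delta .
\]
Here $\delta>0$ is arbitrary, $(Z_n)$ is a possibly inhomogeneous Markov chain on $N$ points, and the $x_n$ are real functions. Let $N(\eps)$ be the least $N$ for which such a process can be coupled with $X$ so that $\Prb(\sup_{[0,T]}|X'-X|>\eps)\le\eps$.

\begin{thrm}\label{ThCont}
For the uncontrolled equation and all small $\eps>0$, the following hold.
\begin{enumerate}
\item[\textup{(i)}] Under \textup{(A1)--(A3)}, and if $\varphi$ is $\frac12$-H\"older continuous, $\ln N(\eps)\le C\ln^4(1/\eps)$.
\item[\textup{(ii)}] In the setting of Theorem~\textup{\ref{ThLower}(i)}, $\ln N(\eps)\ge c\,\eps^{-2/3}$.
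\end{enumerate}
\end{thrm}

\begin{proof}
(i) Take $M=\lceil\eps^{-14}\rceil$. By Lemma~\ref{LemmaEmbedding} in the Appendix, $\bar\xi$ can be coupled with $X$ so that their distance exceeds $\eps$ with probability at most $C\eps^{10/9}\le\eps/2$. Now use the realisation of Theorem~\ref{ThUpper} with error $\eps/2$, the position being part of the state.

(ii) On $[0,r]$, the process $X$ is a multiple of $W$. Consider the $k=\lfloor r/\Delta\rfloor$ consecutive intervals of length $\Delta:=C_3\eps^{2/3}$, and let $U_i$ be the sign of the increment of $X$ over the $i$th one. Use early and late windows of length $\omega\Delta$. Choose $\eta,R,\alpha,\omega$ as in the proof of Theorem~\ref{ThLower}(i). Then (a)--(c) and \eqref{EqGap} hold for $X$, with $\Delta$ in place of $\ell h$, except with probability $3\eta$.

Shift both windows by $r$, and divide each into $j:=\lceil C_4/\Delta\rceil$ equal parts. Let $\Sigma_+$ and $\Sigma_-$ be the Euclidean norms of the vectors of the $j$ increments of $X$ over the late and the early window. Given $X$ on $[0,r]$, these increments are independent centred Gaussian variables with variances at most $K^2\Delta/j$. On (a)--(c), the variable $U_i(\Sigma_+^2-\Sigma_-^2)$ has conditional mean at least $c\Delta^{3/2}$ and conditional variance at most $C\Delta^2/j$.

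For $C_4$ large, this variable exceeds half its mean except with probability $\eta$. By Markov's inequality, $\Sigma_++\Sigma_-\le C\sqrt\Delta$ except with probability $\eta$. Outside an event of probability $5\eta$, we thus have (b) and
\[
U_i(\Sigma_+-\Sigma_-)\ge c\Delta,
\]
with $c$ independent of $C_3$.

A uniform perturbation of the path by $\eps$ changes each of $\Sigma_\pm$ by at most $2\eps\sqrt j\le C\eps\Delta^{-1/2}$. For $C_3$ large, it cannot change the sign of $\Sigma_+-\Sigma_-$. Nor can it change the sign of the increment in (b).

Compute from $X'$ the signs $A_i$ of the increments and the signs $A_i'$ of $\Sigma_+-\Sigma_-$. With probability at least $1-50\eta-\eps\ge2/3$, both vectors differ from $U$ in at most $k/10$ places. They are conditionally independent given $Z_{\lfloor r/\delta\rfloor}$, so Lemma~\ref{LemmaCut} gives the assertion.
\end{proof}

We do not claim that the exponents $4$ and $2/3$ are optimal.

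\section*{Appendix}

Theorem~\ref{ThCont}(i) needs only some polynomial rate of convergence. The following crude one comes from the usual Skorokhod embedding.

\begin{lemma}\label{LemmaEmbedding}
Assume \textup{(A1)} and \textup{(A2)}. Let $\Gamma$ be a single point, and let $\varphi$ be $\frac12$-H\"older continuous. Then there is a coupling with $\Mean\bigl(1\wedge\sup_{[0,T]}|\bar\xi-X|^2\bigr)\le Ch^{2/9}$.
\end{lemma}

\begin{proof}
Run the chain for $n^*:=\lceil(T+1)/h\rceil$ steps, and let $b_n,\sigma_n$ be the coefficients at $\bar\xi_{nh}$. The variables $\zeta_n:=(K\sqrt h\,e_n-hb_n)/\sigma_n$ are martingale differences, bounded by $C\sqrt h$, with conditional variances $h+O(h^2)$.

By the Skorokhod embedding for martingales \citep[Theorem~A.1]{HH}, we may write $\zeta_n=W(T_{n+1})-W(T_n)$. Here $0=T_0\le T_1\le\dots$ are stopping times for the filtration of $W$ enlarged by independent randomisation. Given the first $n$ stages of the embedding, $T_{n+1}-T_n$ has mean $h+O(h^2)$ and second moment at most $Ch^2$. Put $T_n:=nh$ for $-M\le n<0$.

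Let $n(t):=\max\{n\le n^*:T_n\le t\}$. Define $Y:=\varphi+\xi(0)-\varphi(0)$ on $[-r,0]$, and
\[
Y(t):=\xi(0)+\int_0^tb_{n(s)}\,ds+\int_0^t\sigma_{n(s)}\,dW(s),\qquad t\ge0 .
\]
For $n\ge0$ we have $Y(T_n)-\xi(n)=\sum_{i<n}b_i(T_{i+1}-T_i-h)$. By Doob's inequality, both
\[
\Delta_1:=\max_n|T_n-nh|\qquad\text{and}\qquad\Delta_2:=\max_n|Y(T_n)-\xi(n)|
\]
have second moment at most $Ch$. Since the coefficients of $Y$ are bounded, its $\frac13$-H\"older constant $\Theta$ on $[-r,T+2]$ satisfies $\Mean\Theta^2\le C$.

The event $\{\Delta_1\le h^{1/3}\}$ has probability at least $1-Ch^{1/3}$. On it, $|n(t)h-t|\le2h^{1/3}$ for $0\le t\le T$, and hence
\[
\sup_{t\le T}\bigl(\|\bar\xi_{n(t)h}-Y_t\|_\infty+|\bar\xi(t)-Y(t)|\bigr)\le2\Delta_2+C\Theta h^{1/9}.
\]
As $b$ and $\sigma$ are bounded and Lipschitz, it follows that
\[
\Mean\bigl(|b_{n(t)}-b(Y_t)|^2+|\sigma_{n(t)}-\sigma(Y_t)|^2\bigr)\le Ch^{2/9},\qquad t\le T .
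\]
Let $X$ be driven by the same $W$. Doob's inequality and Gronwall's lemma give $\Mean\sup_{[-r,T]}|Y-X|^2\le Ch^{2/9}$, and the assertion follows.
\end{proof}

\end{document}
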